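# Sharp Convergence Guarantees for Learning Matrix-Mimetic Tensor Algebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix-mimetic frameworks multiply and factorize tensors in an algebra determined by an invertible matrix $M$. Newman and Keegan learn an orthogonal $M$ by variable projection and Riemannian gradient descent. For $t$-linear regression with a uniformly bounded pseudoinverse, they prove that the gradient norm falls below $\varepsilon$ within $O(\varepsilon^{-2})$ iterations. In this work, we improve the guarantee for the same algorithm to $O(\varepsilon^{-1})$, uniformly over data of given size, norm, and conditioning. We prove that this exponent is optimal and that the constant must grow exponentially with the tube length. The upper bound also holds for low-$t$-rank approximation, with no assumption on the data. For regression without the pseudoinverse assumption, we show that the iterates still converge, that no descent method can guarantee a small gradient, and that a total least squares variant guarantees one for nearby data. We also strengthen the invariance theorem for the $\star_M$-product to a stability estimate with an optimal constant.

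## 1. Introduction

Multiway data often carry correlations that are lost when the data are flattened into a matrix. The $\star_M$-framework [14] retains them by treating a third-order tensor as a matrix of tubes, multiplied in a transform domain. Least squares and the Eckart–Young theorem carry over to this setting [15], but the quality of the resulting representations depends on the transformation $M$.

Newman and Keegan [16] proposed $\star_M$-optimization to learn $M$ from data. Their convergence theorem [16, Theorem 3.1 and Corollary 3.1] states that, for $t$-linear regression, the algorithm reaches a Riemannian gradient of norm at most $\varepsilon$ in $O(\varepsilon^{-2})$ iterations. It assumes that the pseudoinverse of the model tensor is bounded over all orthogonal transformations. This assumption fails even in their synthetic comparison with alternating descent, where a suitable transformation annihilates the intercept column of a slice. Their second prototype problem, low-$t$-rank approximation, is not covered. Our aim is to determine the true worst-case rate and what can be guaranteed for arbitrary data.

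### 1.1. Our Contributions

Our main result bounds the length of the path taken by $\star_M$-optimization, for both prototype problems and all data (Theorem 3.3). The reduced objective function need not even be continuous. This gives an iteration count of order
$$\min\{\varepsilon^{-2},\ \Gamma\varepsilon^{-1}\},$$
where $\Gamma$ depends only on the dimensions and the first term has no dimensional factor (Corollary 3.4). The count holds for regression under the assumption of [16], and for low-$t$-rank approximation unconditionally.

For perfectly conditioned regression with tubes of length $n$, we prove a lower bound of the same form, $\min\{n^{-2}\varepsilon^{-2},\,3^{n/4}\varepsilon^{-1}\}$ (Theorem 4.1). Hence the worst-case rate in these fixed dimensions is exactly $\Theta(\varepsilon^{-1})$.

For arbitrary regression data, we reach an $\varepsilon$-stationary point of a $\delta$-perturbed problem in $O(\delta^{-2}\varepsilon^{-1})$ iterations (Theorem 3.5). The perturbation cannot be omitted (Theorem 4.2). Finally, we make the invariance theorem [16, Theorem 2.2] quantitative (Theorem 2.1).

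### 1.2. Related Work

The rate in [16] comes from the general theory of Riemannian gradient descent [5]. Better rates are known for a single fixed smooth function with additional structure. The Łojasiewicz inequality gives finite length for bounded descent sequences of analytic functions [1]. Josz [12] obtains an $o(1/j)$ rate for the smallest gradient among $j$ iterates, for definable functions with locally Lipschitz gradients and bounded gradient trajectories. Bensaid [3] obtains $O(\varepsilon^{-1})$ complexity for an Armijo-type method on analytic functions. The constants in these results depend on the particular function, so they do not give a worst-case bound over the data.

The closest work to our length bound is that of D'Acunto and Kurdyka [6]. They bound the length of *continuous* gradient trajectories uniformly over definable families, by comparison with a valley line, or talweg. We borrow this comparison. Our contribution is to carry it out for discrete steps and for an optimal value function, with no Lipschitz constant.

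Our other arguments also have classical sources. The gradient formula is the envelope principle [7], and Theorem 3.5 uses scaled total least squares [9, 17]. The lower bound adapts the idea of Nesterov's Chebyshev–Rosenbrock chain [11] and uses symmetric criticality [18]. Theorem 2.1 combines the arguments of Hoffman and Wielandt [10] and Kahan [13]; see [4] for commuting families.

### 1.3. Outline of the Paper

Section 2 sets notation and proves the stability estimate. Section 3 contains the convergence analysis, and Section 4 constructs the worst-case examples. Section 5 concludes. One technical lemma is proved in Appendix A.

## 2. Background and Notation

We fix notation in Section 2.1, put the two prototype problems in a common form in Section 2.2, and study invariance in Section 2.3.

### 2.1. Notation

Write $n=n_3$ for the tube length and $\mathcal O_n$ for the orthogonal group. The norm $\|\cdot\|$ is Euclidean or Frobenius, $\|\cdot\|_2$ is the spectral norm, and $\operatorname{skew}(H)=(H-H^\top)/2$. For a real tensor $\mathcal A$ with $n$ frontal slices and $m\in\mathbb R^n$, set
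$$A(m)=\sum_{l=1}^n m(l)\,\mathcal A_{:,:,l}.$$
If $m_1,\dots,m_n$ are the rows of $M$, then $A(m_1),\dots,A(m_n)$ are the slices of $\mathcal A$ in the transform domain. For orthogonal $M$, we have $\sum_i\|A(m_i)\|^2=\|\mathcal A\|^2$.

The $\star_M$-product multiplies corresponding slices in the transform domain. For tubes, $y\star_M z=M^{-1}(My\odot Mz)$, where $\odot$ is the entrywise product.

### 2.2. The Prototype Problems

Both problems of [16] minimize over $M\in\mathcal O_n$ a reduced objective function
$$\overline\Phi(M)=\min_{Z\in\mathcal Z}\Psi(M,Z),\qquad \Psi(M,Z)=\tfrac12\sum_{i=1}^n\|T_im_i\|^2, \tag{2.1}$$
where each linear map $T_i$ depends on $Z$.

**Prototype Problem 1 ($t$-linear regression).** Let $\mathcal A\in\mathbb R^{n_1\times p\times n}$ and $\mathcal B\in\mathbb R^{n_1\times n_2\times n}$. Take $Z=(Y_1,\dots,Y_n)$ with $Y_i\in\mathbb R^{p\times n_2}$, and
$$T_im=B(m)-A(m)Y_i.$$
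Then $\overline\Phi_{\rm reg}(M)=\min_{\mathcal X}\frac12\|\mathcal A\star_M\mathcal X-\mathcal B\|^2$, and the $Y_i$ are the transformed slices of $\mathcal X$. We set $a=\max_{\|m\|=1}\|A(m)\|_2$. The assumption of [16] is
$$\|A(m)^\dagger\|_2\le C\quad\text{for all unit vectors }m. \tag{H}$$

**Prototype Problem 2 (low-$t$-rank approximation).** Let $\mathcal A\in\mathbb R^{n_1\times n_2\times n}$ and $k\le n_2$. Take $Z=(V_1,\dots,V_n)$, where $V_i\in\mathbb R^{n_2\times k}$ has orthonormal columns, and
$$T_im=A(m)(I-V_iV_i^\top).$$
By the matrix Eckart–Young theorem, $\overline\Phi_{\rm low}(M)$ is half the squared error of the best $t$-rank-$k$ approximation.

Let $N$ be the number of scalar variables in $(M,Z)$. Thus $N=n^2+npn_2$ or $N=n^2+nkn_2$, which does not involve $n_1$. In both problems, $\Psi$ is a polynomial of degree at most six, and $\mathcal Z$ is the zero set of a polynomial of degree at most four. The set
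$$\Sigma=\{(M,Z)\in\mathcal O_n\times\mathcal Z:\ \Psi(M,Z)\le\Psi(M,Z')\text{ for all }Z'\in\mathcal Z\}$$
is an intersection of closed sets and hence closed.

### 2.3. Stable Invariance of Tensor-Tensor Products

By [16, Theorem 2.2], $\star_{PM}=\star_M$ exactly when $P$ is a permutation matrix. In the transform domain of $M$, these two products become $\star_P$ and $\odot$. We measure their difference by
$$d(P)^2=\sum_{l,l'=1}^n\|e_l\star_Pe_{l'}-e_l\odot e_{l'}\|^2.$$

**Theorem 2.1 (Stable $\star_M$-product invariance).** *For every invertible $P\in\mathbb R^{n\times n}$,*
$$\min_{\Pi}\|P-\Pi\|\le\sqrt2\,d(P),$$
*where $\Pi$ ranges over permutation matrices. The constant $\sqrt2$ is optimal for every $n\ge2$.*

*Proof.* Let $D_l=\operatorname{diag}(Pe_l)$, so that $d(P)^2=\sum_l\|P^{-1}D_lP-e_le_l^\top\|^2$. Factor $P=LQ$ with $L$ lower triangular and $Q$ orthogonal, and set $H_l=Qe_le_l^\top Q^\top$.

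The matrix $L^{-1}D_lL$ is lower triangular with diagonal $D_l$, while $H_l$ is symmetric. Keeping only the entries on and above the diagonal gives
$$2d(P)^2=2\sum_l\|L^{-1}D_lL-H_l\|^2\ge\sum_l\|D_l-H_l\|^2=\|P\|^2+n-2\sum_{i,l}P_{il}Q_{il}^2.$$
The matrix $(Q_{il}^2)$ is doubly stochastic, so by Birkhoff's theorem it is a convex combination of permutation matrices. The right-hand side is therefore at least $\min_\Pi\|P-\Pi\|^2$.

For optimality, take $0<s<1$ and $P=\frac12\begin{bmatrix}1+s&1-s\\1-s&1+s\end{bmatrix}\oplus I_{n-2}$. Then
$$y\star_Pz-y\odot z=\tfrac14(s^2-1)(y_1-y_2)(z_1-z_2)(e_1+e_2).$$
Hence $d(P)=(1-s^2)/\sqrt2$, while $\min_\Pi\|P-\Pi\|=1-s$. Let $s\to0$. ∎

## 3. Convergence Analysis of $\star_M$-Optimization

We state the algorithm in Section 3.1, bound its path length in Section 3.2, and count iterations in Section 3.3. Section 3.4 treats regression without (H).

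### 3.1. The Algorithm

For $(M,Z)\in\Sigma$, let $G=\nabla_M\Psi(M,Z)$, whose $i$th row is $T_i^*T_im_i$. Define
$$g(M,Z)=M\operatorname{skew}(M^\top G)=\operatorname{skew}(GM^\top)M,\qquad (GM^\top)_{il}=\langle T_im_i,T_im_l\rangle. \tag{3.1}$$
The function $\Psi(\cdot,Z)-\overline\Phi$ is nonnegative and vanishes at $M$. Thus $g(M,Z)=\operatorname{grad}\overline\Phi(M)$ wherever $\overline\Phi$ is differentiable. In particular, no derivative of an SVD is needed.

Under (H), all nonzero singular values of $A(m)$ are at least $1/C$. The rank is then locally constant on the unit sphere, so $\overline\Phi_{\rm reg}$ is smooth [8].

Fix $\bar\alpha>0$ and $\beta,c\in(0,1)$. At iteration $j$, choose an inner minimizer $Z_j$ at $M_j$. For regression, take the minimum-norm solution and denote it by $\mathcal X_j$. Write $g_j=g(M_j,Z_j)=M_j\Omega_j$ and update
$$M_{j+1}=M_j\exp(-\alpha_j\Omega_j).$$
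The step size $\alpha_j$ is the largest of $\bar\alpha,\bar\alpha\beta,\bar\alpha\beta^2,\dots$ for which
$$\overline\Phi(M_j)-\overline\Phi(M_{j+1})\ge c\,\alpha_j\|g_j\|^2. \tag{3.2}$$
This is $\star_M$-optimization with backtracking [16, Section 3.3], with (3.1) supplying the direction at nondifferentiable points. We let it run indefinitely.

Set $w_j=\|\mathcal B\|+a\|\mathcal X_j\|$ for regression, and $w_j=\|\mathcal A\|$ for low-$t$-rank approximation.

**Lemma 3.1 (Step size).** *For all data, the line search terminates with $\alpha_j\ge\min\{\bar\alpha,\ \beta(1-c)/w_j^2\}$.*

*Proof.* Drop the index $j$. In both problems, $\|T_im\|\le w\|m\|$ and $2\overline\Phi(M)\le w^2$. Hence $\|G\|\le w^2$. Diagonalizing a skew-symmetric $S$ shows that $\|e^S-I\|\le\|S\|$ and $\|e^S-I-S\|\le\frac12\|S\|^2$. Since $\Psi$ is quadratic in $M$,
$$\begin{aligned}\overline\Phi(Me^S)\le\Psi(Me^S,Z)&\le\overline\Phi(M)+\langle G,M(e^S-I)\rangle+\tfrac12w^2\|e^S-I\|^2\\&\le\overline\Phi(M)+\langle G,MS\rangle+w^2\|S\|^2.\end{aligned}$$
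Taking $S=-\alpha\Omega$ gives (3.2) whenever $\alpha w^2\le1-c$. ∎

### 3.2. A Uniform Bound on the Path Length

For $R>0$, let $\Sigma_R=\{(M,Z)\in\Sigma:\|Z\|\le R\}$, a compact set. The smallest gradient norm at level $t\in\Psi(\Sigma_R)$ is
$$\phi(t)=\min\{\|g(x)\|:\ x\in\Sigma_R,\ \Psi(x)=t\}.$$

**Lemma 3.2 (Valley lines).** *There is $K\le N^{O(N^3)}$, depending only on $N$, with the following property. For all data and all $R$, the set $\Psi(\Sigma_R)$ is a disjoint union of at most $K$ pieces, each a point or an open interval. On each of these intervals $I$, the function $\phi$ is positive, continuous, and monotone, and*
$$\int_I\frac{dt}{\phi(t)}\le2n^2.$$

We prove the lemma in Appendix A. Define
$$\Gamma=5n^2K,\qquad\Delta=\overline\Phi(M_0),\qquad\Lambda=\Gamma\left(\frac1c+\sqrt{\frac{\bar\alpha\Delta}{c}}\right).$$

**Theorem 3.3 (Uniformly bounded length).** *For either prototype problem, all data, and every $M_0\in\mathcal O_n$,*
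$$\sum_{j=0}^\infty\|M_{j+1}-M_j\|\le\sum_{j=0}^\infty\alpha_j\|g_j\|\le\Lambda.$$
*In particular, the transformations $M_j$ converge.*

*Proof.* The first inequality follows from $\|e^S-I\|\le\|S\|$. For the second, fix finitely many steps and choose $R$ so that $\Sigma_R$ contains all the pairs $(M_j,Z_j)$ involved. Write
$$t_j=\overline\Phi(M_j),\qquad\gamma_j=\|g_j\|,\qquad s_j=\alpha_j\gamma_j,\qquad\mu=\sqrt{\bar\alpha\Delta/c}.$$
We may ignore steps with $\gamma_j=0$ and assume $\Delta>0$. By (3.2), $cs_j\gamma_j\le t_j-t_{j+1}\le\Delta$. With $\gamma_*=\mu/\bar\alpha$, it follows that
$$s_j\le\min\left\{\bar\alpha\gamma_j,\frac{\Delta}{c\gamma_j}\right\}=\mu\min\left\{\frac{\gamma_j}{\gamma_*},\frac{\gamma_*}{\gamma_j}\right\}\le\mu. \tag{3.3}$$
Fix a piece $I$ from Lemma 3.2. We divide the steps with $t_j\in I$ into three classes.

*Steps that leave $I$.* The values $t_j$ decrease, so there is at most one such step. It contributes at most $\mu$. If $I$ is a point, there are no other steps.

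*Steps inside $I$ with $\phi\le2\gamma_j$ on $[t_{j+1},t_j]$.* These satisfy
$$s_j\le\frac{t_j-t_{j+1}}{c\gamma_j}\le\frac2c\int_{t_{j+1}}^{t_j}\frac{dt}{\phi(t)}.$$
Together they contribute at most $4n^2/c$.

*The remaining steps inside $I$.* By definition, $\phi(t_j)\le\gamma_j$. Since $\phi$ is monotone on $I$ and exceeds $2\gamma_j$ somewhere on $[t_{j+1},t_j]$, it is nonincreasing on $I$ and $\phi(t_{j+1})>2\gamma_j$. Every later step $j'$ starting in $I$ therefore has
$$\gamma_{j'}\ge\phi(t_{j'})\ge\phi(t_{j+1})>2\gamma_j.$$
So the gradient norms at least double along this class. By (3.3), the steps with $\gamma_j\le\gamma_*$ contribute at most $2\mu$, as do those with $\gamma_j>\gamma_*$.

Summing over the pieces gives $K(4n^2/c+5\mu)\le\Lambda$. This bound depends on neither $R$ nor the number of steps. ∎

### 3.3. Iteration Complexity

**Corollary 3.4 (Convergence rate of $\star_M$-optimization).** *Let $w,\varepsilon>0$. For all data, the number of indices $j$ with $w_j\le w$ and $\|g_j\|>\varepsilon$ is at most*
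$$\max\left\{\frac1{\bar\alpha},\frac{w^2}{\beta(1-c)}\right\}\cdot\min\left\{\frac{\Delta}{c\,\varepsilon^2},\ \frac{\Lambda}{\varepsilon}\right\}. \tag{3.4}$$
*The condition $w_j\le w$ holds for every $j$ in the following cases:*

1. *$t$-linear regression under (H), with $w=(1+aC)\|\mathcal B\|$;*
2. *low-$t$-rank approximation of any tensor, with $w=\|\mathcal A\|$.*

*Unless $w_j\to\infty$, the limit $M_\infty$ satisfies $g(M_\infty,Z)=0$ for some inner minimizer $Z$.*

*Proof.* By (3.2), $\sum_j\alpha_j\|g_j\|^2\le\Delta/c$. By Theorem 3.3, $\sum_j\alpha_j\|g_j\|\le\Lambda$. Lemma 3.1 bounds $\alpha_j$ from below at each counted index, which proves (3.4). Case 1 follows from $\|\mathcal X_j\|\le C\|\mathcal B\|$, and case 2 is immediate.

Along a subsequence with bounded $w_j$, the $Z_j$ are bounded and $g_j\to0$ by (3.4). Pass to a convergent subsequence and use that $\Sigma$ is closed. ∎

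In case 1, we have $\Delta\le\frac12\|\mathcal B\|^2$. The data thus enter the $O(\varepsilon^{-1})$ bound only through the dimensions, $\|\mathcal B\|$, and the condition number $aC$. In cases 1 and 2, a fixed step size $\bar\alpha\le(1-c)/w^2$ is always accepted, so the corollary also covers the fixed-step algorithm.

### 3.4. Regression with Arbitrary Data

Without (H), the solutions $\mathcal X_j$ can diverge while the gradient stays large (Section 4.2). We avoid this by solving a low-$t$-rank problem whose gradient is *exactly* a regression gradient for nearby data.

**Theorem 3.5 (Backward stationarity).** *Let $\mathcal A$ and $\mathcal B\ne0$ be arbitrary regression data, let $\delta>0$, and set $\rho=2\|\mathcal B\|/\delta$. Run $\star_M$-optimization on the $t$-rank-$p$ approximation problem for the concatenation $\mathcal W=[\rho\mathcal A,\ \mathcal B]$. For every $j$ and every $\eta>0$, there are data with*
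$$\|\widetilde{\mathcal A}-\mathcal A\|\le\delta,\qquad\|\widetilde{\mathcal B}-\mathcal B\|\le\eta,$$
*whose reduced regression objective $\widetilde\Phi$ is differentiable at $M_j$ and satisfies*
$$\operatorname{grad}\widetilde\Phi(M_j)=g_j,\qquad\widetilde\Phi(M_j)\le\overline\Phi_{\rm reg}(M_0).$$
*The number of indices with $\|g_j\|>\varepsilon$ is bounded by (3.4) with $w^2=\|\mathcal B\|^2(1+4\|\mathcal A\|^2/\delta^2)$ and $\Delta\le\frac12\|\mathcal B\|^2$. It is therefore $O(\delta^{-2}\varepsilon^{-1})$ as $\delta,\varepsilon\to0$.*

*Proof.* A matrix $[\rho A,\ AY]$ has rank at most $p$. Hence the low-$t$-rank objective for $\mathcal W$ satisfies
$$\overline\Phi_{\rm low}(M_j)\le\overline\Phi_{\rm low}(M_0)\le\overline\Phi_{\rm reg}(M_0)\le\tfrac12\|\mathcal B\|^2. \tag{3.5}$$
The iteration count now follows from Corollary 3.4.

Fix $M=M_j$ and its inner minimizer $(V_i)$. Write $A_i,B_i,W_i$ for the transformed slices. Split $V_i$ into its first $p$ rows $V_{i1}$ and its remaining rows $V_{i2}$.

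*Construction.* Suppose first that every $V_{i1}$ is invertible. Define
$$[\rho E_i,\ F_i]=W_i(I-V_iV_i^\top),\qquad\widetilde A_i=A_i-E_i,\qquad Y_i=\rho V_{i1}^{-\top}V_{i2}^\top.$$
Let $\widetilde{\mathcal A}$ have transformed slices $\widetilde A_i$, and let $\widetilde{\mathcal B}=\mathcal B$. By (3.5), $\|\widetilde{\mathcal A}-\mathcal A\|\le\|\mathcal B\|/\rho=\delta/2$.

We have $\rho\widetilde A_i=W_iV_iV_{i1}^\top$ and $B_i-\widetilde A_iY_i=F_i$. The columns of $V_i$ span a dominant invariant subspace of $W_i^\top W_i$, so $\widetilde A_i^\top F_i=0$. Thus $Y_i$ solves the perturbed least squares problem, and
$$\widetilde\Phi(M)=\tfrac12\sum_i\|F_i\|^2\le\overline\Phi_{\rm low}(M).$$

*Differentiability.* If $\operatorname{rank}W_i\ge p$, then $\widetilde A_i$ has full column rank, and the $i$th summand of $\widetilde\Phi$ is smooth near $m_i$. Otherwise $F_i=0$. That summand is then nonnegative and $O(\|m-m_i\|^2)$, so it is again differentiable at $m_i$.

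*Equality of gradients.* The identity $[\rho E_i,\ F_i]V_i=0$ gives $\rho^2E_i=-F_iY_i^\top$. For the low-$t$-rank problem, (3.1) therefore yields
$$(GM^\top)_{il}=\rho^2\langle E_i,A_l\rangle+\langle F_i,B_l\rangle=\rho^2\langle E_i,E_l\rangle+\langle F_i,B_l-\widetilde A_lY_i\rangle.$$
The last term is the corresponding entry for the perturbed regression problem. The term $\rho^2\langle E_i,E_l\rangle$ is symmetric in $i,l$, so it does not affect the Riemannian gradient.

*Singular blocks.* In general, multiply all slices of $\mathcal W$ on the right by $Q\in SO(p+n_2)$, and replace $V_i$ by $Q^\top V_i$. This preserves optimality, the objective value, and $g_j$. The determinant of the top block of $Q^\top V_i$ is analytic in $Q$ and not identically zero on this connected group. Hence some $Q$ arbitrarily close to $I$ makes every top block invertible. Choose it so that $\mathcal A$ changes by at most $\delta/2$ and $\mathcal B$ by at most $\eta$, and apply the construction to the rotated data with the same $\rho$. ∎

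## 4. Worst-Case Examples

Section 4.1 shows that both terms of (3.4) are needed. Section 4.2 shows that (H) cannot simply be deleted from the convergence theorem of [16].

### 4.1. Slow Convergence with Perfect Conditioning

**Theorem 4.1 (Lower bound).** *Let $n\ge8$ be a power of two, let $\tau_0=\min\{1/100,\ 6c/\bar\alpha\}$, and let $0<\varepsilon\le2\tau_0/(3n^2)$. There are regression data with $n_1=n_2=n_3=n$, $p=1$, $a=C=1$, and $\|\mathcal B\|\le1$, and an initial guess $M_0$, such that*
$$\|\operatorname{grad}\overline\Phi_{\rm reg}(M_j)\|>\varepsilon\qquad\text{for all}\quad j\le\frac1{18\bar\alpha}\min\left\{\frac{\tau_0}{n^2\varepsilon^2},\ \frac{3^{n/4}}{\varepsilon}\right\}.$$

*Proof.* We confine the iterates to a flat torus and place an exponentially long valley in it.

*Parameters.* Set $r=n/2$, $h=n/4$, and $b=4/(3n^2)\le1/48$. Let $J$ be the largest integer in $[h,r-1]$ with $3^{h-J}\ge2\varepsilon/(b\tau_0)$. The value $J=h$ qualifies by assumption.

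In $\mathbb R^{J+1}$, indexed from zero, let $v$ be the unit vector in the direction $(1,3,\dots,3^J)$ and let $\ell=2e_h-2e_0$. Since $h\ge2$,
$$\kappa:=\ell^\top v=\frac{2(3^h-1)}{(\sum_{l=0}^J9^l)^{1/2}}\in[3^{h-J},\ 2\cdot3^{h-J}].$$
Hence $\tau:=2\varepsilon/(b\kappa)\le\tau_0$.

*Data.* Identify $m\in\mathbb R^n$ with $(z_0,\dots,z_{r-1})\in\mathbb C^r$, and write $\iota=\sqrt{-1}$. Define
$$q_l=z_l^2+\bar z_lz_{l+1}\quad(0\le l<J),\qquad q_J=\sqrt\tau\,(z_h^2+\iota z_0^2).$$
Their real and imaginary parts are at most $n$ quadratic forms $m^\top Sm$, each with $S$ symmetric and $\|S\|^2\le3$. Pad the list with zero matrices to obtain $S_1,\dots,S_n$, and set
$$A(m)=m,\qquad B(m)=(3n)^{-1/2}[S_1m,\dots,S_nm].$$
Then $a=C=1$ and $\|\mathcal B\|\le1$. Moreover,
$$\overline\Phi_{\rm reg}(M)=\tfrac12\|\mathcal B\|^2-\frac1{6n}\sum_{i}\sum_{l=0}^J|q_l(m_i)|^2.$$

*An invariant torus.* For $s\ge3$, the number $3$ has order $2^{s-2}$ modulo $2^s$, and $-1$ is not among its powers. Thus the numbers $\pm3^l$, $0\le l<r$, list each odd residue modulo $2n$ once. Also, $3^h\equiv1\pmod n$.

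Let $\omega=e^{\iota\pi/n}$, and let $U\in\mathcal O_n$ act on row vectors by $z_l\mapsto\omega^{3^l}z_l$. Then $U$ preserves every $|q_l|$, satisfies $U^n=-I$, and has $n$ distinct eigenvalues.

For $\theta\in\mathbb R^r$, let $M(\theta)$ have rows $m(\theta)U^i$, $0\le i<n$, where $m(\theta)=r^{-1/2}(e^{\iota\theta_l})_l$. The inner product of rows $i$ and $i'$ is
$$\frac1n\sum_{u\text{ odd mod }2n}\omega^{(i-i')u}=\delta_{ii'},$$
so $M(\theta)$ is orthogonal. Furthermore, $M(\theta)U=\Pi M(\theta)$ for a fixed signed permutation $\Pi$.

The isometry $M\mapsto\Pi^\top MU$ preserves $\overline\Phi_{\rm reg}$ and fixes $M(\theta)$. It therefore fixes the gradient $M(\theta)\Omega$, which means that $\Omega$ commutes with $U$. Since $\Omega$ is skew-symmetric and $U$ has distinct eigenvalues, $\Omega$ acts by $z_l\mapsto\iota\xi_lz_l$ for some $\xi\in\mathbb R^r$. Any such matrix satisfies $\|\Omega\|^2=2\|\xi\|^2$ and $M(\theta)e^{\Omega}=M(\theta+\xi)$.

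Start at $M_0=M(0)$ and set $\psi(\theta)=\overline\Phi_{\rm reg}(M(\theta))-\overline\Phi_{\rm reg}(M_0)$. We conclude that $M_j=M(\theta^j)$, where
$$\theta^{j+1}=\theta^j-\tfrac12\alpha_j\nabla\psi(\theta^j),\qquad\|g_j\|^2=\tfrac12\|\nabla\psi(\theta^j)\|^2.$$
Coordinates beyond $J$ do not affect $\psi$, so we drop them. With $(D\theta)_l=\theta_{l+1}-3\theta_l$, substitution gives
$$\psi(\theta)=b\sum_{l=0}^{J-1}\bigl(1-\cos(D\theta)_l\bigr)-b\tau\sin(\ell^\top\theta).$$
The kernel of $D$ is spanned by $v$. Its nonzero singular values lie in $[2,4]$, because $2\|y\|\le\|D^\top y\|\le4\|y\|$.

*The iterates stay in the valley.* Descent gives $-b\tau\le\psi(\theta^j)\le0$. Hence $\sum_l(1-\cos(D\theta^j)_l)\le\tau$, and (3.2) implies
$$\|\theta^{j+1}-\theta^j\|^2=\tfrac12\alpha_j^2\|g_j\|^2\le\frac{\bar\alpha b\tau}{2c}\le\frac1{16}.$$
If $\|D\theta^j\|\le1$, then $\|D\theta^{j+1}\|\le2$. Since $1-\cos x\ge x^2/3$ for $|x|\le2$, this improves to $\|D\theta^{j+1}\|^2\le3\tau$. By induction, that bound holds at every iterate. The component of $\theta^j$ orthogonal to $v$ thus has norm at most $\sqrt{3\tau}/2$. Using $\|\ell\|=2\sqrt2$, we obtain
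$$|\ell^\top\theta^j|\le\kappa|v^\top\theta^j|+\sqrt{6\tau}\le\kappa|v^\top\theta^j|+\tfrac14.$$

*Progress along the valley.* We have $v^\top\nabla\psi(\theta)=-2\varepsilon\cos(\ell^\top\theta)$, so $|v^\top\theta^j|\le j\bar\alpha\varepsilon$. For $j\le1/(2\bar\alpha\kappa\varepsilon)$, it follows that $|\ell^\top\theta^j|\le3/4$, and therefore
$$\|g_j\|\ge\sqrt2\,\varepsilon\cos(3/4)>\varepsilon.$$
If $J=r-1$, then $\kappa\le6\cdot3^{-n/4}$. Otherwise, maximality of $J$ gives $\kappa\le12\varepsilon/(b\tau_0)=9n^2\varepsilon/\tau_0$. Either case gives the stated range of $j$. ∎

For fixed $n$, Theorem 4.1 matches the rate $O(\varepsilon^{-1})$. Taking instead the smallest admissible $n$ with $3^{n/4}\ge1/\varepsilon$ forces $\Omega(\varepsilon^{-2}/\log^2(1/\varepsilon))$ iterations. So no exponent below two is possible for this algorithm with a constant polynomial in the dimensions.

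### 4.2. A Sublevel Set without Small Gradients

**Theorem 4.2 (Failure without (H)).** *For $m=(x,y,z)$, let*
$$A(m)=\begin{bmatrix}x&0&0\\y&0&0\\0&y&0\\0&-x&z\\0&0&-x\end{bmatrix},\qquad B(m)=\begin{bmatrix}z\\0\\z\\0\\0\end{bmatrix}.$$
*There is $\eta>0$ such that $\{M\in\mathcal O_3:\overline\Phi_{\rm reg}(M)<\eta\}$ is nonempty and open, and at each of its points $\overline\Phi_{\rm reg}$ is differentiable with $\|\operatorname{grad}\overline\Phi_{\rm reg}\|\ge1/2$. No descent method started in this set reaches a gradient norm below $1/2$.*

*Proof.* Write $\overline\Phi_{\rm reg}(M)=\sum_if(m_i)$, where $0\le f(m)\le z^2$. For unit $m\notin\{\pm e_2,\pm e_3\}$, both diagonal blocks of $A(m)$ have full rank. Their ranges have normals $(y,-x)$ and $\nu=(x^2,xy,yz)$, so
$$f(m)=\tfrac12z^2H(m),\qquad H(m)=\frac{y^2}{x^2+y^2}+\frac{x^4}{\|\nu\|^2}.$$
Also, $f(\pm e_3)\ge1/2$. Consider any sequence of transformations with $\overline\Phi_{\rm reg}(M)\to0$.

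*One row has a large derivative.* Some row, say $m_1$, has $z^2\ge1/3$. Eventually $m_1\ne\pm e_3$, and $H(m_1)\to0$. Since $H\ge1$ when $xy=0$, we may eventually set $u=y/x$ and $v=x^2/(yz)$. Then
$$m_1=\pm\frac{(uv,\ u^2v,\ 1)}{\sqrt{1+u^2v^2+u^4v^2}},\qquad H(m_1)=\frac{u^2}{1+u^2}+\frac{v^2}{1+v^2+u^2v^2}.$$
Thus $u,v\to0$. As a function of $(u,v)$, the value $f(m_1)$ is analytic near zero, with leading term $\frac12(u^2+v^2)$.

Replace $(u,v)$ by $(su,sv)$ and differentiate at $s=1$. The derivative of $f$ is $(1+o(1))(u^2+v^2)$, while $m_1$ moves at speed
$$(2+o(1))|uv|\le(1+o(1))(u^2+v^2).$$
So $f$ has derivative at least $1-o(1)$ in some unit tangent direction at $m_1$.

*The other rows have small derivatives.* Their third coordinates tend to zero. When $z^2\le1/2$, we have $x^2+y^2\ge1/2$ and $\|\nu\|^2\ge x^2/2$. The gradient of $x^4/\|\nu\|^2$ is $O(x^2/\|\nu\|^2)$, so $\nabla H$ is bounded in this region apart from the two points $\pm e_2$. Hence $\nabla f=O(|z|)$. At $\pm e_2$, the bound $0\le f\le z^2$ shows that $f$ is differentiable with zero gradient.

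*Conclusion.* Rotate all rows in the plane spanned by $m_1$ and the direction found above. The generator has norm $\sqrt2$, so $\|\operatorname{grad}\overline\Phi_{\rm reg}(M)\|\ge1/\sqrt2-o(1)$. Since the sequence was arbitrary, a suitable $\eta$ exists.

Taking $u=v\to0$ and completing $m_1$ to an orthogonal matrix gives $\overline\Phi_{\rm reg}\to0$, so the sublevel set is nonempty. It is open because $\overline\Phi_{\rm reg}$ is an infimum of continuous functions. ∎

## 5. Conclusions

We showed that $\star_M$-optimization follows a path of uniformly bounded length for both prototype problems and all data. This improves the guarantee of [16] from $O(\varepsilon^{-2})$ to the optimal $O(\varepsilon^{-1})$ in fixed dimensions, and extends it to low-$t$-rank approximation. For regression without a bounded pseudoinverse, descent cannot guarantee stationarity for the given data, but it can for nearby data.

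Several questions remain. The constant $\Gamma$ is necessarily exponential, so the new rate improves on the dimension-free bound only at high accuracy. Its exact growth, between $3^{n/4}$ and $N^{O(N^3)}$, is open. Our lower bound concerns regression and gradient steps with a bounded trial step size, and leaves room for faster second-order methods. Finally, our guarantees concern stationarity and do not imply global optimality.

## References

[1] P.-A. Absil, R. Mahony, and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim., 16 (2005).

[2] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[3] B. Bensaid, *Complexities of Armijo-like algorithms in deep learning context*, arXiv:2412.14637.

[4] R. Bhatia and T. Bhattacharyya, *A generalization of the Hoffman–Wielandt theorem*, Linear Algebra Appl., 179 (1993).

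[5] N. Boumal, P.-A. Absil, and C. Cartis, *Global rates of convergence for nonconvex optimization on manifolds*, IMA J. Numer. Anal., 39 (2019).

[6] D. D'Acunto and K. Kurdyka, *Bounding the length of gradient trajectories*, Ann. Polon. Math., 127 (2021).

[7] J. M. Danskin, *The Theory of Max-Min*, Springer, 1967.

[8] G. H. Golub and V. Pereyra, *The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate*, SIAM J. Numer. Anal., 10 (1973).

[9] G. H. Golub and C. F. Van Loan, *An analysis of the total least squares problem*, SIAM J. Numer. Anal., 17 (1980).

[10] A. J. Hoffman and H. W. Wielandt, *The variation of the spectrum of a normal matrix*, Duke Math. J., 20 (1953).

[11] F. Jarre, *On Nesterov's smooth Chebyshev–Rosenbrock function*, Optim. Methods Softw., 28 (2013).

[12] C. Josz, *Global convergence of the gradient method for functions definable in o-minimal structures*, Math. Program., 202 (2023); arXiv:2303.03534.

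[13] W. Kahan, *Spectra of nearly Hermitian matrices*, Proc. Amer. Math. Soc., 48 (1975).

[14] E. Kernfeld, M. Kilmer, and S. Aeron, *Tensor–tensor products with invertible linear transforms*, Linear Algebra Appl., 485 (2015).

[15] M. E. Kilmer, L. Horesh, H. Avron, and E. Newman, *Tensor-tensor algebra for optimal representation and compression of multiway data*, Proc. Natl. Acad. Sci. USA, 118 (2021).

[16] E. Newman and K. Keegan, *Optimal matrix-mimetic tensor algebras via variable projection*, SIAM J. Matrix Anal. Appl., 46 (2025). Numbering follows arXiv:2406.06942.

[17] C. C. Paige and Z. Strakoš, *Scaled total least squares fundamentals*, Numer. Math., 91 (2002).

[18] R. S. Palais, *The principle of symmetric criticality*, Comm. Math. Phys., 69 (1979).

## Appendix A. Proof of Lemma 3.2

We use quantifier elimination in the following form [2, Theorem 14.16]. Consider a prenex formula with two free variables and three quantifier blocks of $O(N)$ variables each. Suppose it involves $O(N)$ real polynomials of bounded degree. Then it is equivalent to a quantifier-free formula in which the number and degrees of the polynomials are at most $N^{O(N^3)}$, independently of the coefficients.

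### A.1. Selecting a Curve

Order the points $x=(M,Z)$ lexicographically by $(\|g(x)\|^2,x_1,\dots,x_N)$. For each $t\in\Psi(\Sigma_R)$, the compact fiber $\{x\in\Sigma_R:\Psi(x)=t\}$ has a least element $x(t)=(M(t),Z(t))$. By construction, $\|g(x(t))\|=\phi(t)$.

Let $u(t)$ be $\phi(t)^2$ or a coordinate of $x(t)$. Membership in $\Sigma$ is a universal statement about a competing inner variable. The graph of $u$ is therefore defined by a formula with prefix
$$\exists x\ \ \forall(Z',y)\ \ \exists Z''.$$
Here $Z'$ tests the inner optimality of $x$, the point $y$ is a competitor in the fiber, and $Z''$ witnesses a possible failure of inner optimality at $y$. The formula involves $O(N)$ polynomials of bounded degree. The data and $R$ enter only through their coefficients. So the graph has a quantifier-free description of the size stated above.

### A.2. Counting Monotone Pieces

Let $P(t,s)$ be the square-free part of the product of the nonzero polynomials in this description. A graph has empty interior, so it lies in $\{P=0\}$. Cut the $t$-axis at the roots of the following nonzero polynomials:

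- the leading coefficient and the discriminant of $P$ with respect to $s$;
- the resultants $\operatorname{Res}_s(P',\partial_tP')$, for each irreducible factor $P'$ involving both variables.

The number of cuts is polynomial in $\deg P$.

Over each remaining interval, the real roots of $P$ form disjoint analytic branches. Each branch is constant or has a nowhere vanishing derivative. Every polynomial in the description has constant sign along each branch. Hence the graph of $u$ over the interval is either empty or one entire branch.

Combining the cuts for all $N+1$ functions partitions $\Psi(\Sigma_R)$ into at most $K=N^{O(N^3)}$ points and open intervals. On each interval, $\phi^2$ and all coordinates of $x(t)$ are analytic and monotone.

### A.3. Bounding the Integral

Let $I$ be one of these intervals, and let $t\in I$. The function $s\mapsto\Psi(M(t),Z(s))$ is minimized at $s=t$, so its derivative vanishes there. Differentiate the identity $t=\Psi(M(t),Z(t))$. Since $\dot M(t)$ is tangent to $\mathcal O_n$, we get
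$$1=\langle g(x(t)),\dot M(t)\rangle\le\phi(t)\,\|\dot M(t)\|.$$
Thus $\phi>0$ on $I$. Each entry of $M(t)$ is monotone and lies in $[-1,1]$, so
$$\int_I\frac{dt}{\phi(t)}\le\int_I\|\dot M(t)\|\,dt\le\sum_{i,l}\int_I|\dot M_{il}(t)|\,dt\le2n^2.\qquad∎$$
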